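# A SHORT CONVERGENCE PROOF FOR STOCHASTIC AUC OPTIMIZATION WITH GENERAL LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Shen, Ying and Yuan proposed a stochastic algorithm, called SAUC, for AUC maximization with a general convex loss. They proved that it converges globally, although it works on a nonconvex min-max problem. Their proof estimates a duality gap through an auxiliary sequence of iterates and then tracks the distances to exact proximal points. In this paper, we give a short self-contained proof which needs neither step. When the dual variable is frozen at its best response to the proximal center, the regularized objective lies above the function to be minimized. Consequently, the textbook estimate for projected SGD gives a recursion for the function values, and the theorem follows by summing it. The algorithm, the assumptions and the rate are unchanged, and the constant is smaller.

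*Key words and phrases.* AUC maximization, stochastic optimization, Bernstein polynomial, majorization.

## 1. Introduction

The area under the ROC curve (AUC) [1] measures how often a scoring function ranks a positive example above a negative one. Its surrogate risks are expectations over pairs of examples, which makes them awkward to optimize when the data arrive one at a time. The survey [10] describes the resulting literature.

One line of work pairs each new example with stored ones [14, 11]. Another removes the pairs by introducing auxiliary variables. The work [13] did so for the least square loss and obtained a convex-concave saddle point problem. Yang, Shen, Ying and Yuan [12] extended this approach to general convex losses by means of Bernstein polynomials. Their min-max problem is only weakly convex, and their algorithm SAUC follows the proximally guided scheme of [8]. Their main result [12, Theorem 3.1] states that the mean squared optimization error after $T$ stages is $\mathcal O(1/\sqrt T)$.

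The proof in [12], which is the only one known to us, has two parts. The first bounds the expected duality gap of each stage. The points attaining this gap depend on the samples of that stage, so a second sequence of projected iterates, driven by the gradient noise, is introduced as in [5]. The second part converts gaps into distances to exact proximal points, and then converts these distances back into function values. The analyses of related algorithms in [8, 3, 9] also pass through exact solutions of the proximal subproblems.

In this paper, we compare the iterates of a stage with one explicit point that is fixed before the stage begins. Its two components come from known ideas.

* The dual component is the best response to the proximal center. Freezing a best response and adding a quadratic term to obtain a majorant is the *saddle point surrogate* of Mairal [4, Section 2], stated there for convex-strongly concave functions. Earlier best responses also serve as comparison points in [2] and as restarting points in [8, 3].
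* The primal component is taken from the segment between the proximal center and a minimizer. This device is due to Nesterov [6, Theorem 4] and is also used in [4].

Our contribution is to observe that the threshold on the proximal parameter in [12] already guarantees the majorization, and that this makes both parts of the original argument unnecessary. The construction and the algorithm below are those of [12], but our proofs assume no result of that paper.

## 2. AUC maximization and its min-max reformulation

Let $z=(x,y)$ and $z'=(x',y')$ be independent samples from a distribution $\mathcal P$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X\subset\mathbb R^d$ and $0<D:=\sup_{x\in\mathcal X}\|x\|<\infty$. All norms are Euclidean. Fix $R>0$, and put $W=\{\mathbf w:\|\mathbf w\|\le R\}$ and $L=2RD$. For a convex loss $\ell:\mathbb R\to[0,\infty)$, the goal is to minimize over $W$ the risk

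$$g(\mathbf w)=\mathbb E\big[\ell(\mathbf w^\top x-\mathbf w^\top x')\,\mathbb I_{[y=1]}\mathbb I_{[y'=-1]}\big].$$

**Bernstein approximation.** Fix a degree $m\ge1$. Let $\varphi(u)=\ell(L(2u-1))$, and let $\Delta$ be the forward difference with step $1/m$. The Bernstein polynomial of $\varphi$ (see [7]) is

$$B_m(u)=\sum_{k=0}^m\varphi\Big(\frac km\Big)\binom mk u^k(1-u)^{m-k}=\sum_{k=0}^m\binom mk\Delta^k\varphi(0)\,u^k. \tag{2.1}$$

The approximate risk is

$$f(\mathbf w)=\mathbb E\Big[B_m\Big(\frac{L+\mathbf w^\top x-\mathbf w^\top x'}{2L}\Big)\mathbb I_{[y=1]}\mathbb I_{[y'=-1]}\Big].$$

The polynomial $B_1$ is affine. For $m\ge2$ and $u\in[0,1]$, the convexity of $\varphi$ gives

$$B_m''(u)=m(m-1)\sum_{k=0}^{m-2}\Delta^2\varphi\Big(\frac km\Big)\binom{m-2}{k}u^k(1-u)^{m-2-k}\ge0.$$

Hence $f$ is convex on $W$. We denote by $\mathbf w^*$ a minimizer of $f$ over $W$.

### 2.1. Min-max formulation

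Put $\kappa=1/(m+1)$. Define $\mathbf p^\pm(s)\in\mathbb R^{m+1}$, with coordinates $i=0,\dots,m$, by

$$p_i^+(s)=\Big(\frac L2+s\Big)^i,\qquad p_i^-(s)=\sum_{k=i}^m\lambda_{ik}\Big(\frac L2-s\Big)^{k-i},\qquad \lambda_{ik}=\binom mk\binom ki\frac{(m+1)\Delta^k\varphi(0)}{(2L)^k}.$$

Applying the binomial theorem in (2.1) gives $B_m\big(\frac{L+s-s'}{2L}\big)=\kappa\,\mathbf p^+(s)^\top\mathbf p^-(s')$. Let $\mathbf e^\pm=\mathbf p^\pm(\mathbf w^\top x)\mathbb I_{[y=\pm1]}$ and $\mathbf E^\pm(\mathbf w)=\mathbb E_z[\mathbf e^\pm]$. By independence,

$$f(\mathbf w)=\kappa\,\mathbf E^+(\mathbf w)^\top\mathbf E^-(\mathbf w).$$

For $\mathbf v=(\mathbf w,\mathbf a,\mathbf b)$ and $\mathbf a,\mathbf b,\boldsymbol\alpha\in\mathbb R^{m+1}$, the min-max objective of [12] is

$$F(\mathbf v,\boldsymbol\alpha;z)=\frac\kappa2\Big\{-\|\boldsymbol\alpha\|^2+2\boldsymbol\alpha^\top(\mathbf e^++\mathbf e^-)+\|\mathbf a\|^2-2\mathbf a^\top\mathbf e^++\|\mathbf b\|^2-2\mathbf b^\top\mathbf e^-\Big\}.$$

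Write

$$\mathbf v(\mathbf w)=\big(\mathbf w,\mathbf E^+(\mathbf w),\mathbf E^-(\mathbf w)\big),\qquad \boldsymbol\alpha(\mathbf w)=\mathbf E^+(\mathbf w)+\mathbf E^-(\mathbf w).$$

Taking the expectation and completing the three squares, we obtain

$$\mathbb E_zF(\mathbf v,\boldsymbol\alpha;z)=f(\mathbf w)+\frac\kappa2\Big\{\|\mathbf a-\mathbf E^+(\mathbf w)\|^2+\|\mathbf b-\mathbf E^-(\mathbf w)\|^2-\|\boldsymbol\alpha-\boldsymbol\alpha(\mathbf w)\|^2\Big\}. \tag{2.2}$$

In particular $f(\mathbf w)=\min_{\mathbf a,\mathbf b}\max_{\boldsymbol\alpha}\mathbb E_zF$, which is [12, Theorem 2.1].

**Domains and the proximal parameter.** The constants of [12] can be read off from the two polynomials $Q_+(r)=\sum_{i=0}^m r^i$ and $Q_-(r)=\sum_{0\le i\le k\le m}|\lambda_{ik}|r^{k-i}$. They are

$$R_1=Q_+(L),\qquad R_2=Q_-(L),\qquad S_1^\pm=Q_\pm'(L),\qquad S_2^\pm=Q_\pm''(L),$$

$$\gamma_0=\kappa D^2\max\big\{(2R_1+R_2)S_2^++(S_1^+)^2,\ (R_1+2R_2)S_2^-+(S_1^-)^2\big\}>0. \tag{2.3}$$

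If $|s|\le L/2$, then $L/2\pm s\in[0,L]$. Bounding the Euclidean norm by the $\ell_1$-norm, and writing dots for derivatives in $s$, we get

$$\|\mathbf p^+(s)\|\le R_1,\quad \|\mathbf p^-(s)\|\le R_2,\quad \|\dot{\mathbf p}^\pm(s)\|\le S_1^\pm,\quad \|\ddot{\mathbf p}^\pm(s)\|\le S_2^\pm. \tag{2.4}$$

These bounds apply to $s=\mathbf w^\top x$ whenever $\mathbf w\in W$. For such $\mathbf w$, the points $\mathbf v(\mathbf w)$ and $\boldsymbol\alpha(\mathbf w)$ therefore belong, respectively, to

$$\Omega_1=\{(\mathbf w,\mathbf a,\mathbf b):\|\mathbf w\|\le R,\ \|\mathbf a\|\le R_1,\ \|\mathbf b\|\le R_2\},\qquad \Omega_2=\{\boldsymbol\alpha:\|\boldsymbol\alpha\|\le R_1+R_2\}.$$

**Properties of the regularized objective.** From now on, fix any $\gamma\ge\gamma_0$. For a center $\mathbf c\in W$, let

$$\Phi_{\mathbf c}(\mathbf v,\boldsymbol\alpha;z)=F(\mathbf v,\boldsymbol\alpha;z)+\frac\gamma2\|\mathbf w-\mathbf c\|^2,\qquad \phi_{\mathbf c}(\mathbf v,\boldsymbol\alpha)=\mathbb E_z\Phi_{\mathbf c}(\mathbf v,\boldsymbol\alpha;z).$$

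The proximal term has two effects. The first was noted in [12], and we verify it by computing one second derivative in Part A of the Appendix.

**Proposition 1.** *On $\Omega_1\times\Omega_2$, the function $\Phi_{\mathbf c}(\mathbf v,\boldsymbol\alpha;z)$ is convex in $\mathbf v$ and concave in $\boldsymbol\alpha$.*

The second effect is the majorization on which our proof rests.

**Proposition 2.** *For all $\mathbf c,\mathbf w'\in W$, $\mathbf v=(\mathbf w,\mathbf a,\mathbf b)\in\Omega_1$ and $\boldsymbol\alpha\in\Omega_2$,*

$$\phi_{\mathbf c}(\mathbf v,\boldsymbol\alpha(\mathbf c))\ge f(\mathbf w),\qquad \phi_{\mathbf c}(\mathbf v(\mathbf w'),\boldsymbol\alpha)\le f(\mathbf w')+\frac\gamma2\|\mathbf w'-\mathbf c\|^2.$$

*Proof.* The second inequality is immediate from (2.2). For the first, note that $\mathbf e^++\mathbf e^-$ equals $\mathbf p^+(\mathbf w^\top x)$ or $\mathbf p^-(\mathbf w^\top x)$, according to the label. By (2.4), its expectation $\boldsymbol\alpha(\mathbf w)$ is Lipschitz on $W$ with constant $D\max\{S_1^+,S_1^-\}$. Thus (2.3) gives $\kappa\|\boldsymbol\alpha(\mathbf c)-\boldsymbol\alpha(\mathbf w)\|^2\le\gamma\|\mathbf w-\mathbf c\|^2$, and (2.2) yields

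$$\phi_{\mathbf c}(\mathbf v,\boldsymbol\alpha(\mathbf c))\ge f(\mathbf w)-\frac\kappa2\|\boldsymbol\alpha(\mathbf c)-\boldsymbol\alpha(\mathbf w)\|^2+\frac\gamma2\|\mathbf w-\mathbf c\|^2\ge f(\mathbf w).\qquad\square$$

## 3. Algorithm and convergence analysis

Write $\mathbf u=(\mathbf v,\boldsymbol\alpha)$, $\Omega=\Omega_1\times\Omega_2$ and $\mathcal G_{\mathbf c}(\mathbf u;z)=(\nabla_{\mathbf v}\Phi_{\mathbf c},-\nabla_{\boldsymbol\alpha}\Phi_{\mathbf c})$. The projection onto $\Omega$ acts on the two factors separately, so Algorithm 1 of [12] takes the following form.

---

**Algorithm 1** SAUC [12]

1. **Input:** $R>0$, $\gamma\ge\gamma_0$ and $\beta>0$. Set $\bar{\mathbf u}_0=0$.
2. **For** each stage $t=1,\dots,T-1$:
   * Set $\mathbf u_0^t=\bar{\mathbf u}_{t-1}$, $\mathbf c=\bar{\mathbf w}_{t-1}$ and $\eta_t=\beta/\sqrt t$.
   * **For** $j=1,\dots,t$, draw a sample $z_j^t$ and set $\mathbf u_j^t=\mathbf{Proj}_\Omega\big(\mathbf u_{j-1}^t-\eta_t\,\mathcal G_{\mathbf c}(\mathbf u_{j-1}^t;z_j^t)\big)$.
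   * Set $\bar{\mathbf u}_t=\frac1t\sum_{j=0}^{t-1}\mathbf u_j^t$.
3. **Output:** $\widetilde{\mathbf u}_T=\frac1T\sum_{t=0}^{T-1}\bar{\mathbf u}_t$.

---

The $\mathbf w$-components of $\mathbf u_j^t$, $\bar{\mathbf u}_t$ and $\widetilde{\mathbf u}_T$ are denoted by $\mathbf w_j^t$, $\bar{\mathbf w}_t$ and $\widetilde{\mathbf w}_T$. In the analysis we let the stages continue beyond $T-1$, which does not change the output.

Let $\rho$ be the diameter of $\Omega$, and let $M$ be the supremum of $\|\mathcal G_{\mathbf c}(\mathbf u;z)\|$ over $\mathbf c\in W$, $\mathbf u\in\Omega$ and $z$. This supremum is finite because, for each label, $\mathcal G$ is a polynomial in the bounded variables $(\mathbf c,\mathbf u,x)$. Put

$$A=\frac{\rho^2}{2\beta}+\frac{\beta M^2}{2},\qquad K=\max\Big\{4\gamma R^2,\ \max_Wf-f(\mathbf w^*)\Big\}.$$

We can now state the main theorem of [12], with an explicit constant.

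**Theorem 3.1.** *Let $\gamma\ge\gamma_0$ and $\beta>0$, and let the samples $z_j^t$ be i.i.d. from $\mathcal P$. Then, for every $T\ge1$, the output of Algorithm 1 satisfies*

$$\mathbb E\Big[\big(f(\widetilde{\mathbf w}_T)-f(\mathbf w^*)\big)^2\Big]\le\frac{C_m}{\sqrt T},\qquad C_m:=2K\big(f(0)-f(\mathbf w^*)+2A\big).$$

The proof uses one lemma, which describes the progress made in a single stage.

**Lemma 3.2.** *Let $t\ge1$, and let $\mathbf w'\in W$ be a random point determined by the samples drawn before stage $t$. Then*

$$\mathbb Ef(\bar{\mathbf w}_t)\le\mathbb E\Big[f(\mathbf w')+\frac\gamma2\|\mathbf w'-\bar{\mathbf w}_{t-1}\|^2\Big]+\frac A{\sqrt t}.$$

*Proof.* We condition on the earlier stages and drop the superscript $t$. Then $\mathbf c=\bar{\mathbf w}_{t-1}$ and the comparison point

$$\mathbf u'=\big(\mathbf v(\mathbf w'),\boldsymbol\alpha(\mathbf c)\big)\in\Omega$$

are fixed. For every $\mathbf u=(\mathbf v,\boldsymbol\alpha)\in\Omega$, Propositions 1 and 2 give, in this order,

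$$\mathbb E_z\langle\mathcal G_{\mathbf c}(\mathbf u;z),\mathbf u-\mathbf u'\rangle\ \ge\ \phi_{\mathbf c}(\mathbf v,\boldsymbol\alpha(\mathbf c))-\phi_{\mathbf c}(\mathbf v(\mathbf w'),\boldsymbol\alpha)\ \ge\ f(\mathbf w)-f(\mathbf w')-\frac\gamma2\|\mathbf w'-\mathbf c\|^2. \tag{3.1}$$

Since the projection is nonexpansive,

$$\|\mathbf u_{j+1}-\mathbf u'\|^2\le\|\mathbf u_j-\mathbf u'\|^2-2\eta_t\langle\mathcal G_{\mathbf c}(\mathbf u_j;z_{j+1}),\mathbf u_j-\mathbf u'\rangle+\eta_t^2M^2.$$

The sample $z_{j+1}$ is independent of $\mathbf u_j$, so we may take expectations and apply (3.1). Summing over $j=0,\dots,t-1$ and dividing by $2t\eta_t$ gives

$$\frac1t\sum_{j=0}^{t-1}\mathbb Ef(\mathbf w_j)-f(\mathbf w')-\frac\gamma2\|\mathbf w'-\mathbf c\|^2\le\frac{\rho^2}{2t\eta_t}+\frac{\eta_tM^2}2=\frac A{\sqrt t}.$$

By convexity, $f(\bar{\mathbf w}_t)\le\frac1t\sum_{j=0}^{t-1}f(\mathbf w_j)$. Taking the expectation over the earlier stages proves the lemma. $\square$

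*Proof of Theorem 3.1.* Let $\delta_t=f(\bar{\mathbf w}_t)-f(\mathbf w^*)\in[0,K]$. For stage $t$, choose

$$\mathbf w'=(1-\theta)\bar{\mathbf w}_{t-1}+\theta\mathbf w^*,\qquad \theta=\delta_{t-1}/K\in[0,1].$$

Since $f$ is convex, $\|\mathbf w'-\bar{\mathbf w}_{t-1}\|\le2R\theta$ and $4\gamma R^2\le K$, we have

$$f(\mathbf w')-f(\mathbf w^*)+\frac\gamma2\|\mathbf w'-\bar{\mathbf w}_{t-1}\|^2\le(1-\theta)\delta_{t-1}+\frac K2\theta^2=\delta_{t-1}-\frac{\delta_{t-1}^2}{2K}.$$

Lemma 3.2 therefore gives

$$\frac{\mathbb E[\delta_{t-1}^2]}{2K}\le\mathbb E[\delta_{t-1}]-\mathbb E[\delta_t]+\frac A{\sqrt t}. \tag{3.2}$$

By convexity, $0\le f(\widetilde{\mathbf w}_T)-f(\mathbf w^*)\le\frac1T\sum_{t=1}^T\delta_{t-1}$. Apply the Cauchy–Schwarz inequality and then sum (3.2), using $\delta_T\ge0$ and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$. This yields

$$\mathbb E\Big[\big(f(\widetilde{\mathbf w}_T)-f(\mathbf w^*)\big)^2\Big]\le\frac1T\sum_{t=1}^T\mathbb E[\delta_{t-1}^2]\le\frac{2K(\delta_0+2A\sqrt T)}T\le\frac{C_m}{\sqrt T}.\qquad\square$$

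**Comparison of the constants.** The constant obtained in [12] is $30(L_1+2R\gamma)^2(L_1R+C_1)/\gamma$. There $L_1$ is a Lipschitz constant of $f$ on $W$, and $C_1\ge\rho^2/\beta+5\beta M^2/2\ge2A$. We have $f(0)-f(\mathbf w^*)\le L_1R$ and $K\le2R(L_1+2R\gamma)\le(L_1+2R\gamma)^2/\gamma$. Hence our $C_m$ is at most one fifteenth of that constant.

Adding the approximation error gives a bound for the original risk $g$, as in [12, Theorem 3.3].

**Theorem 3.3.** *In the setting of Theorem 3.1, suppose that $\ell$ is $G$-Lipschitz on $[-L,L]$. Then*

$$\mathbb E\Big[g(\widetilde{\mathbf w}_T)-\min_Wg\Big]\le\frac{GRD}{\sqrt m}+\frac{\sqrt{C_m}}{T^{1/4}}.$$

*If $\gamma=\gamma_0$ and $\ell\le H$ on $[-L,L]$, then $\sqrt{C_m}\le\widetilde B\,\widetilde C^{\,m}$, where $\widetilde B$ and $\widetilde C$ depend only on $H,R,D$ and $\beta$.*

Part B of the Appendix contains the proof. One can always take $H=\ell(0)+GL$. The statement in [12] mentions neither $\gamma$ nor $H$, but its proof sets $\gamma=\gamma_0$ and bounds the values of the loss by $2GL$. With $H=2GL$, we recover the dependence on $G,R,D$ and $\beta$ stated there.

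## 4. Conclusion

We proved the global convergence of SAUC by applying the basic SGD estimate at one explicit comparison point per stage. The proof involves no duality gap, auxiliary iterates, exact proximal points or optimality conditions, and it covers every $\gamma\ge\gamma_0$ and $\beta>0$. As in [12], the bound on $C_m$ grows exponentially with the degree $m$. The question raised there, of obtaining a fast final rate for $g$, is not addressed by our argument.

## Appendix

### A. Proof of Proposition 1

As a function of $\boldsymbol\alpha$, $\Phi_{\mathbf c}$ is $-\frac\kappa2\|\boldsymbol\alpha\|^2$ plus an affine function, so it is concave. For convexity, let $y=1$, take a direction $(\mathbf h,\mathbf h_a,\mathbf h_b)$ in the variable $\mathbf v$, and put $\xi=\mathbf h^\top x$. The second derivative of $\Phi_{\mathbf c}$ in this direction is

$$\gamma\|\mathbf h\|^2+\kappa\|\mathbf h_a-\xi\dot{\mathbf p}^+\|^2+\kappa\|\mathbf h_b\|^2+\kappa\xi^2\big[(\boldsymbol\alpha-\mathbf a)^\top\ddot{\mathbf p}^+-\|\dot{\mathbf p}^+\|^2\big],$$

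where the polynomials are evaluated at $\mathbf w^\top x$. We have $|\xi|\le D\|\mathbf h\|$ and $\|\boldsymbol\alpha-\mathbf a\|\le2R_1+R_2$. By (2.3) and (2.4), the last term is at least $-\gamma_0\|\mathbf h\|^2$, so the sum is nonnegative. For $y=-1$, interchange $(\mathbf a,\mathbf p^+,R_1)$ and $(\mathbf b,\mathbf p^-,R_2)$. $\square$

### B. Proof of Theorem 3.3

We use the classical probabilistic estimate for Bernstein polynomials, as does [12]. The function $\varphi$ is $2GL$-Lipschitz on $[0,1]$, and $B_m(u)=\mathbb E\varphi(X/m)$ for $X\sim\mathrm{Bin}(m,u)$. Hence

$$|B_m(u)-\varphi(u)|\le2GL\sqrt{\operatorname{Var}(X/m)}\le\frac{GL}{\sqrt m}.$$

Since $\Pr(y=1)\Pr(y'=-1)\le1/4$, it follows that $|f-g|\le GRD/(2\sqrt m)$ on $W$. Therefore

$$g(\widetilde{\mathbf w}_T)-\min_Wg\le\frac{GRD}{\sqrt m}+f(\widetilde{\mathbf w}_T)-f(\mathbf w^*).$$

The first claim now follows from Theorem 3.1 and Jensen's inequality.

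For the second claim, $|\Delta^k\varphi(0)|\le2^kH$ and the binomial theorem give

$$R_1\le(1+L)^m,\qquad R_2\le(m+1)H(2+1/L)^m.$$

The polynomials $Q_\pm$ have nonnegative coefficients and degree at most $m$, so $S_n^\pm\le(m/L)^nQ_\pm(L)$ for $n=1,2$. When $y=1$,

$$\mathcal G_{\mathbf c}=\Big(\kappa\big[(\boldsymbol\alpha-\mathbf a)^\top\dot{\mathbf p}^+\big]x+\gamma(\mathbf w-\mathbf c),\ \kappa(\mathbf a-\mathbf p^+),\ \kappa\mathbf b,\ \kappa(\boldsymbol\alpha-\mathbf p^+)\Big),$$

and the case $y=-1$ is symmetric. Using (2.4), the definition of $\Omega$ and $0\le f\le H$, we get

$$M\le2\gamma R+2(R_1+R_2)\big(D\max\{S_1^+,S_1^-\}+2\big),$$

$$\rho\le2R+4(R_1+R_2),\qquad f(0)-f(\mathbf w^*)\le K\le4\gamma R^2+H.$$

For $\gamma=\gamma_0$, these bounds and (2.3) show that $C_m$ is at most a fixed polynomial in $R_1,R_2,S_1^\pm,S_2^\pm$ whose coefficients depend only on $H,R,D,\beta$. Each of these six quantities grows at most exponentially in $m$, with constants depending only on $H$ and $L$. This proves the second claim. $\square$
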